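# How Much Interaction Repairs Corrupted Demonstrations?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imitation learning when an adversary replaces an $\epsilon$-fraction of the demonstrated state-action pairs, as in Liu, Tang, Li and Luo (2022), and the learner may then run $K$ episodes in the unknown environment. Let $H$ be the effective horizon, $A$ the number of actions, and $\kappa=\log K/\log(A/\epsilon)$. For finite realizable policy and reward classes and state spaces of unrestricted size, we show that the minimax sub-optimality is
$$H\cdot\min\Big\{1,\frac{\epsilon H}{\lceil\kappa\rceil}\Big\}+o(H).$$
This holds as $\epsilon\to0$ and $\kappa$ tends to a non-integer or to infinity, provided the log-size $d$ of the classes lies between $3\log K$ and $K^{o(1)}$ and there are $N\gg d/\epsilon$ demonstrated pairs. Our finite-sample lower bound shows that tolerating a small constant fraction of outliers requires a number of episodes exponential in $\epsilon H$. It holds even for a known reward and a deterministic optimal expert. The matching upper bound uses a tournament between policies and committees of policies, and it covers stochastic experts. For known rewards, $\kappa\to\infty$ and $N\ge d/\epsilon^4$, we also show that resets to arbitrary states replace the base $A/\epsilon$ by $A$, up to a factor of two in the sub-optimality. Our guarantees are statistical: the algorithms enumerate the policy class.

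## 1 Introduction

Imitation Learning (IL) trains an agent from records of an expert's behavior. Such records contain mistakes and may have been tampered with, so it matters how much corruption a learner can survive.

Liu, Tang, Li and Luo [1] formalized this by letting an adversary overwrite an $\epsilon$-fraction of $N$ demonstrated state-action pairs. They proposed Robust Behavior Cloning (RBC), a median-of-means tournament over a finite policy class $\Pi$, with the aim of tolerating a *constant* $\epsilon$. Their stated sub-optimality bound is $O\big(H^2\sqrt{\log|\Pi|/N+\tau}\big)$, where $\tau$ is the attained objective value, which they take to be of order $\epsilon$.

Returns are at most $H$, so at constant $\epsilon$ this bound is uninformative for long horizons. Liu et al. attribute the factor $H^2$ to the offline setting, and they suggest combining robust cloning with online IL [1, Remark 4.1 and Section 6.1]. There is a large gap that interaction might close. Offline, the classical compounding example [2] forces a loss of order $\min\{H,\epsilon H^2\}$. With known transitions, matching reward averages loses only $O(\epsilon H)$. We therefore ask:

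> **How much of the damage done by corrupted demonstrations can be undone with $K$ episodes of interaction?**

An episode contains $\epsilon H$ corrupted steps on average. We show that each factor of $A/\epsilon$ in $K$ lets the learner repair one more of them, and that nothing better is possible.

For example, take two actions, $\epsilon=1/H$ and $K=H^{\kappa}$. Under the conditions on $N$ and $d$ in the abstract, the minimax loss divided by $H$ converges to a staircase.

| Exponent $\kappa$ | $(0,1)$ | $(1,2)$ | $(2,3)$ | $(3,4)$ |
|---|---|---|---|---|
| Limiting normalized loss | $1$ | $1/2$ | $1/3$ | $1/4$ |

### 1.1 Main Contributions

All results concern finite realizable classes, and worst cases are taken over finite state spaces of any size.

- **(Lower bound)** We bound the loss of every learner for all $\epsilon,H,A,N,K$ (Theorem 4.1). When $\epsilon H\ge1$, a constant fraction of the horizon is lost until $K$ is of order $((A-1)/(4\epsilon))^{\epsilon H}$, however many demonstrations are given. The same instances show that the RBC objective does not certify accuracy (Remark 4.1).

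- **(Algorithm)** We replace the pairwise tournament of RBC by one in which a policy challenges a committee. One non-adaptive batch of episodes, run around the winning committees, then selects a policy in $\Pi$ (Theorem 4.2). No reward is observed.

- **(Exact trade-off)** In the limit described in the abstract, the two bounds agree, including the leading constant and the rounding of $\kappa$ (Theorem 4.3).

- **(Resets)** For a known reward and large budgets, resets remove the factor $1/\epsilon$ from the base of the exponential, but they do not remove the exponential (Theorem 4.4).

**Notation.** Logarithms are natural unless a base is shown. We write $c_1,c_2$ for universal positive constants and $\Delta(X)$ for the distributions on $X$.

**Outline.** Section 2 gives the model and Section 3 the algorithm. Section 4 states the results, and Section 5 discusses earlier work. The proofs are in the Appendix.

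## 2 Problem Setup

### 2.1 Reinforcement Learning and Imitation Learning

**Markov decision process.** An MDP has a finite state space $\mathcal S$, actions $\mathcal A=\{0,\dots,A-1\}$ with $A\ge2$, a reward $r:\mathcal S\times\mathcal A\to[0,1]$, a transition kernel, an initial distribution $\mu_0$ and a discount $\gamma$. We assume $H=1/(1-\gamma)\ge2$. The return of a policy is $J_\pi=\mathbb E_\pi\sum_{t\ge1}\gamma^{t-1}r(s_t,a_t)$.

Let $T$ be an independent random time with $\mathbb P(T=t)=(1-\gamma)\gamma^{t-1}$. The visitation distribution $\rho_\pi$ is the law of $(s_T,a_T)$, and we use the same symbol for its state marginal. For every function $f$,
$$\mathbb E_\pi\sum_{t\le T}f(s_t,a_t)=H\,\mathbb E_{\rho_\pi}f.\tag{1}$$
We work with the normalized value $v(\pi,r)=\mathbb E_{\rho_\pi}r$. For the true reward we write $v(\pi)=J_\pi/H$.

**Imitation learning.** The learner competes with an expert $\pi_E$, whose visitation distribution is $\rho_E$. It knows $\mathcal S,\mathcal A,\gamma$, but not the transitions or $\mu_0$.

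**Assumption 2.1.** The learner is given a finite class $\Pi\ni\pi_E$ of stationary, possibly stochastic policies and a finite class $\mathcal R\ni r$ of $[0,1]$-valued rewards. They satisfy $\log(2|\Pi||\mathcal R|)\le d$, where $d\ge1$.

The condition on $\Pi$ is that of [1]. The class $\mathcal R$ plays the role of the discriminators in adversarial IL [3, 4], and $|\mathcal R|=1$ means that the reward is known.

### 2.2 Corrupted demonstrations and interaction

**Definition 2.1 (Corrupted demonstrations [1]).** Draw $N$ independent pairs from $\rho_E$. An adversary inspects them and replaces at most $\epsilon N$ of them by arbitrary pairs, where $0<\epsilon<1/2$. The learner receives the result $\mathcal D$.

**Definition 2.2 (Interaction).** After receiving $\mathcal D$, the learner runs $K$ rollouts of any finite lengths, choosing its actions adaptively. With *episodes*, each rollout starts from $\mu_0$. With *resets*, it starts from $\mu_0$ or from any state the learner chooses. The learner then outputs a policy $\widehat\pi$, which may be randomized and history-dependent.

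The minimax normalized sub-optimality with episodes is
$$\mathcal G_{\rm ep}=\inf_{\text{learner}}\ \sup_{\text{instance, adversary}}\mathbb E\big[v(\pi_E)-v(\widehat\pi)\big],$$
where $(\epsilon,H,A,N,K,d)$ are fixed and known. We define $\mathcal G_{\rm reset}$ in the same way, with resets and $|\mathcal R|=1$.

## 3 Our Algorithm

Replacing a sample both deletes a true pair and inserts a false one. A single cloned policy can be misled by either change. For exploration, however, we do not need to choose between the expert and an impostor, because a small committee can contain both. This suggests fitting committees, so that essentially only the deletions are left for random exploration to repair.

### 3.1 The committee tournament

Fix an integer $m\ge2$. A committee is a tuple $\sigma=(\pi_1,\dots,\pi_m)\in\Pi^m$, and its average policy is $\bar\pi_\sigma=\frac1m\sum_j\pi_j$. The score of a challenger $\pi$ against $\sigma$ is
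$$g_{\pi,\sigma}(s,a)=\frac{(m+1)\,\pi(a|s)}{\pi(a|s)+\sum_{j=1}^m\pi_j(a|s)}\in[0,m+1].$$
We set the score to $1$ when the denominator vanishes.

**Definition 3.1 (Committee tournament).** The tournament returns
$$\widehat q\in\arg\min_{q\in\Delta(\Pi^m)}\ \max_{\pi\in\Pi}\ \mathbb E_{\sigma\sim q}\,\frac1N\sum_{(s,a)\in\mathcal D}g_{\pi,\sigma}(s,a).\tag{2}$$

This is a finite zero-sum game, and it does not use $\epsilon$.

**Algorithm design.** We add enough uniform noise to a committee to make about $k$ random moves in $L$ steps. The resulting episodes evaluate all policies at once through clipped importance weights [5]. Clipping can only lower an estimate, so it suffices that the *expert's* weights are rarely clipped. The final selection follows the game-theoretic rule of [3].

For integers $k\ge0$, $L\ge1$ and a real $u>0$, set
$$\alpha=\frac{k}{L+k},\qquad U=\big(eA(1+L/k)\big)^k,\qquad \Lambda=Ue^{2u},$$
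with $U=1$ when $k=0$.

**Algorithm 1 (Committee cloning with repair).**

1. Compute $\widehat q$ from (2).
2. For $i=1,\dots,K$ independently, draw $\sigma\sim\widehat q$ and a time $T$. Run $\nu_\sigma=(1-\alpha)\bar\pi_\sigma+\alpha/A$ from $\mu_0$ for $T$ steps. Record the last pair $z_i=(s_T,a_T)$ and the weights
$$W_i(\pi)=\prod_{t\le T}\frac{\pi(a_t|s_t)}{\nu_\sigma(a_t|s_t)}.$$
3. For $\pi\in\Pi$ and $r'\in\mathcal R$, set $\widehat v(\pi,r')=\frac1K\sum_i\min\{W_i(\pi),\Lambda\}\,r'(z_i)$. Let $v_{\mathcal D}(r')$ be the average of $r'$ over $\mathcal D$.
4. Return $\widehat\pi\in\arg\min_{\pi\in\Pi}\max_{r'\in\mathcal R}\big[v_{\mathcal D}(r')-\widehat v(\pi,r')\big]$.

## 4 Theoretical Analysis

We first give finite-sample lower and upper bounds. We then show that they meet, and finally turn to resets.

### 4.1 The lower bound for the sub-optimality

**Theorem 4.1.** Let $1\le k\le L$ be integers and let $\beta\in(0,1)$. Let $V$ be a positive integer with $V\le\binom Lk(A-1)^k$ and $\log(2V+2)\le d$. Then
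$$\mathcal G_{\rm ep}\ \ge\ \gamma^L\min\Big\{1,\frac{(1-\beta)\epsilon H}{k}\Big\}\Big(1-\frac{K+1}{V}-e^{-\beta^2\epsilon N/2}\Big).\tag{3}$$
This holds even if the reward is known, the expert is deterministic and optimal, and only actions are corrupted.

The adversary spends its whole budget on a fraction of about $\epsilon H/k$ of the trajectories and hides $k$ decisions in each. The learner must guess their positions as well as their values.

**Remark 4.1 (The RBC objective is not a certificate).** The RBC objective is $\min_\pi\max_{\pi'}\operatorname{median}_j(\ell_j(\pi)-\ell_j(\pi'))$, where $\ell_j\ge0$ is the average negative log-likelihood on batch $j$. In our instances, with probability at least $1-e^{-\beta^2\epsilon N/2}$, some $\pi_0\in\Pi$ has $\ell_j(\pi_0)=0$ for every $j$. The optimal objective value is then $\tau=0$.

Take $K=0$, $k=L=1$, $A=3$, $V=2$ and $\beta=1/2$. As $N\to\infty$, the bound (3) tends to $\frac\gamma2\min\{1,\epsilon H/2\}>0$, while the bound of [1, Theorem 4.2] with $\tau=0$ tends to zero. So that theorem fails as written, and a separate term in $\epsilon$ is needed.

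**Remark 4.2 (Corrupted online labels).** Suppose the expert also labels every state the learner visits, as in DAgger [6], and the adversary may change $\epsilon H$ labels per episode in expectation. Then (3) still holds. In our instances this budget suffices to turn every label into action $0$.

### 4.2 The upper bound for the sub-optimality

**Theorem 4.2.** Let $\bar\epsilon=\epsilon+(m+1)^2d/N$. Under Assumption 2.1, Algorithm 1 satisfies
$$\mathbb E[v(\pi_E)-v(\widehat\pi)]\le\Big(\frac{m+1}{m-1}\Big)^2\frac{\bar\epsilon H}{k+1}+\frac{(m+1)^4}{m^2}\frac{\bar\epsilon H}{u}+\gamma^L+e^{-u}+4e^u\sqrt{\frac{Ud}{K}}+2\epsilon+\sqrt{\frac{2d}{N}}.\tag{4}$$

The expert need not be deterministic or optimal, and the bound does not depend on $|\mathcal S|$. For fixed $\epsilon$, the two theorems give the following.

**Corollary 4.1.** Suppose $\epsilon H\ge1$.

(a) If $\epsilon N\ge12$, $d\ge\log(8K+10)$ and $4(K+1)\le\big(\frac{A-1}{4\epsilon}\big)^{\epsilon H}$, then $\mathcal G_{\rm ep}\ge1/32$.

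(b) If $\epsilon N\ge d$, $\eta\in[\sqrt\epsilon,1]$ and $K\ge d\,(A/\epsilon)^{c_1\epsilon H/\eta}$, then $\mathcal G_{\rm ep}\le c_2\eta$.

### 4.3 The exact trade-off

**Theorem 4.3.** Consider any sequence of parameters $(\epsilon,H,A,N,K,d)$ with
$$\epsilon\to0,\qquad 3\log K\le d\le K^{o(1)},\qquad \epsilon N/d\to\infty.\tag{5}$$
Suppose that $\kappa=\log K/\log(A/\epsilon)$ tends to a positive non-integer or to infinity, and that $\epsilon H/\lceil\kappa\rceil\to\eta\in[0,\infty]$. Then
$$\mathcal G_{\rm ep}\to\min\{1,\eta\}.$$
The limit is the same if we restrict to known rewards, deterministic optimal experts and corruption of actions only.

When $\kappa\to\infty$, normalized loss $\eta\in(0,1)$ therefore corresponds to
$$K=(A/\epsilon)^{(1+o(1))\,\epsilon H/\eta}.$$
Algorithm 1 attains the limit, so neither adaptive exploration nor an output outside $\Pi$ improves it.

### 4.4 The trade-off with resets

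A learner with resets can restart from demonstrated states and search short windows exhaustively. It no longer has to guess the positions of all corrupted decisions at once.

**Theorem 4.4.** Suppose the reward is known.

(a) The bound (3) holds for $\mathcal G_{\rm reset}$ with $L=k$ and any positive integer $V\le A^k$ such that $\log(2V+2)\le d$.

(b) For every integer $w\ge1$, with $n=\lceil2(H/w)\log(1/\epsilon)\rceil$,
$$\mathcal G_{\rm reset}\le\frac{2H}{w}\Big(\epsilon+\epsilon^2+\sqrt{\frac{nd}{2N}}\Big)+\Big(1+\frac Hw\Big)\sqrt{\frac{2A^wd}{K}}.$$

(c) Assume (5), $N\ge d/\epsilon^4$, $\kappa\to\infty$ and $\epsilon H/\log_AK\to\eta\in(0,\infty)$. Then
$$\min\{1,\eta\}\le\liminf\mathcal G_{\rm reset}\le\limsup\mathcal G_{\rm reset}\le2\eta.$$

In this regime and for fixed $A$, resets reduce the required $\log K$ by a factor of order $\log(1/\epsilon)$.

## 5 Related Work

**Imitation Learning.** The compounding example is due to Ross and Bagnell [2]. Minimax rates for clean demonstrations appear in [7, 8]. Rohatgi et al. [9] study misspecification measured on whole trajectories, where a robust estimator avoids error amplification. Corruption of individual pairs is different, since at $\epsilon\ge1/H$ it can touch every trajectory. Hardness of interactive IL for experts outside the policy class is discussed in [10]. Our expert is realizable, and we determine the exponent as a function of the corruption level.

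**Robustness in IL.** Sriraman et al. [11] mix the expert with noise at a common rate in every state. They show that offline learning can need exponentially many trajectories, while online expert labels give polynomial bounds. Lee, Gil and Kang [12] determine the online rate for known noise. The adversary of [1] can concentrate its budget on a few decisions, and by Remark 4.2 online labels then do not remove the exponential cost.

**Coverage.** The closest precedent for Theorem 4.2 is the coverage principle of Chen et al. [13]. They bound the probability that a likelihood ratio exceeds $K$ by $\mathrm{KL}/\log(K/e)$ and relate this probability to Best-of-$K$ sampling. Applied to a smoothed clone, that bound already suggests the order $\epsilon H/\kappa$. Mousavi-Hosseini and Erdogdu [14] prove related limits on post-training from a given base model. We add a lower bound against every use of corrupted demonstrations and episodes, together with an estimator that attains its constant and its integer steps.

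**Techniques.** Lemma A.1 adapts the minimax proof that stable lotteries exist in committee selection [15]. Bounded likelihood-ratio scores underlie $\rho$-estimation [16, 9]. Blanc [17] uses randomized hypotheses and minimax arguments to obtain optimal constants for classification under adversarial noise. Combination locks hidden behind random observations are a standard source of lower bounds [18, 19].

Our reset algorithm combines no-regret policy search from expert states [20, 21] with blocks of uniform actions, which Li [22] uses for learning with resets. Here the reset states are themselves corrupted, and we match the resulting error within a factor of two.

### 5.1 Summary and Future Works

We determined the limiting minimax trade-off between corrupted demonstrations and online episodes for finite realizable classes. Interaction divides the compounded error only by $\lceil\log K/\log(A/\epsilon)\rceil$. Tolerating a constant fraction of arbitrary outliers with polynomially many episodes therefore requires assumptions on the environment or on the classes.

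We leave open the behavior at integer $\kappa$, the factor of two with resets, and computationally efficient versions of the tournament.

## Appendix A: Proofs

We use three standard inequalities [23, Chapter 2]. Each concerns averages of $n$ i.i.d. variables with values in $[0,b]$ and variance at most $\varsigma^2$.

- **(C1)** With probability at least $1-e^{-x}$, the mean exceeds the average by at most $\sqrt{2\varsigma^2x/n}+bx/(3n)$.
- **(C2)** Among at most $e^d/2$ such averages, the largest absolute deviation from the mean has expectation at most $\sqrt{2\varsigma^2d/n}+bd/(3n)$.
- **(C3)** If $b=1$, that expectation is also at most $\sqrt{d/(2n)}$.

### A.1 Proof of Theorem 4.1

**The instances.** Put $p=\min\{1,(1-\beta)\epsilon H/k\}$. Fix a set $\Theta\subseteq\mathcal A^L$ of $V$ words, each with exactly $k$ nonzero letters, and a large integer $M$.

The states are an absorbing *goal*, an absorbing *sink*, and disjoint layers $O_1,\dots,O_L$ of size $2M$ each. The reward is $1$ at the goal and $0$ elsewhere. For a word $\theta$, the policy $\pi_\theta$ plays $\theta_t$ on $O_t$ and $0$ at the absorbing states. Let $\Pi=\{\pi_\theta:\theta\in\Theta\cup\{0\}\}$.

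An instance is given by $\theta\in\Theta$ and bijections $\phi_t:\{\mathrm{on},\mathrm{off}\}\times\{1,\dots,M\}\to O_t$. Entering layer $t$ with flag $b$ means moving to $\phi_t(b,j)$ for a fresh uniform index $j$. The dynamics are as follows.

- With probability $p$, an episode starts by entering layer $1$ with flag on. Otherwise it starts at the sink.
- In layer $t$, the new flag is on exactly when the current flag is on and the action is $\theta_t$.
- If $t<L$, the process enters layer $t+1$ with the new flag. If $t=L$, it moves to the goal when the new flag is on, and to the sink otherwise.

Every policy has $v(\pi)=\gamma^L\,\mathbb P_\pi(s_{L+1}=\text{goal})\le p\gamma^L$. The expert $\pi_E=\pi_\theta$ attains this value.

**The adversary.** A clean pair lies in layer $t$ with probability $p(1-\gamma)\gamma^{t-1}\le p/H$. Its action is therefore nonzero with probability at most $pk/H\le(1-\beta)\epsilon$.

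The adversary sets all actions to $0$ if its budget allows, and otherwise does nothing. By the Chernoff bound, the budget is exceeded with probability at most
$$e^{\epsilon N(\beta+\log(1-\beta))}\le e^{-\beta^2\epsilon N/2}.$$
We analyze the experiment in which all actions are always set to $0$. This changes $\mathbb Ev(\widehat\pi)$ by at most $p\gamma^Le^{-\beta^2\epsilon N/2}$.

**What the learner sees.** Draw $\theta$ and the $\phi_t$ uniformly and independently. Regard one run of the output policy as episode $K+1$.

The demonstrations and episodes use at most $n_0=N+(K+1)L$ indices $j$, which we draw in advance. They are all distinct except with probability at most $n_0^2/M$. Condition on their being distinct, and reveal each $\phi_t$ only as it is evaluated.

No argument of $\phi_t$ is repeated. Hence each observed state in $O_t$ is uniform among the states of $O_t$ not yet seen, whatever $\theta$, the flag and the history are. The probabilities that a demonstrated state lies in a given layer, at the goal or at the sink also do not depend on $\theta$.

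The learner's entire view can thus be generated from randomness independent of $\theta$, together with one bit for each episode that completes the layers. That bit says whether the word played equals $\theta$.

Fix this randomness and the learner's own, and answer "no" every time. This produces at most $K+1$ words. If $\theta$ is not among them, the true run coincides with this run, and episode $K+1$ misses the goal. That episode enters the layers with probability $p$, independently of $\theta$. So it reaches the goal with probability at most $p(K+1)/V$.

Collecting the terms gives
$$\mathbb Ev(\widehat\pi)\le p\gamma^L\Big(\frac{K+1}{V}+e^{-\beta^2\epsilon N/2}\Big)+\frac{n_0^2}{M}.$$
Some instance is at least as hard as this average. Letting $M\to\infty$ proves (3). ∎

### A.2 Proof of Theorem 4.2

Write $C=m+1$ and $g_\sigma=g_{\pi_E,\sigma}$, and define
$$D_\sigma(s)=\mathbb E_{a\sim\pi_E(\cdot|s)}\,g_\sigma(s,a)-1,\qquad D_\sigma=\mathbb E_{s\sim\rho_E}D_\sigma(s).$$
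On the support of $\pi_E$ we have $1/g_\sigma=(\pi_E+m\bar\pi_\sigma)/(C\pi_E)$, whose mean under $\pi_E(\cdot|s)$ is at most $1$. Since $(g-1)^2/g=g-2+1/g$,
$$0\le\mathbb E_{a\sim\pi_E(\cdot|s)}\frac{(g_\sigma-1)^2}{g_\sigma}\le D_\sigma(s).\tag{6}$$

**Lemma A.1.** For every data set, the value of the game (2) is at most $1$.

*Proof.* Let the challenger play any $\omega\in\Delta(\Pi)$, and answer with $m$ independent draws from $\omega$. At each pair $(s,a)$, the scores of the $m+1$ policies, each against the other $m$, sum to $m+1$. By symmetry each score has mean $1$. The minimax theorem gives the claim. ∎

**Lemma A.2.** $\mathbb E_{\mathcal D}\,\mathbb E_{\sigma\sim\widehat q}\,D_\sigma\le(C^2/m)\,\bar\epsilon$.

*Proof.* By (6) and $g_\sigma\le C$, the variance of $g_\sigma$ under $\rho_E$ is at most $CD_\sigma$. Let $\bar g_\sigma$ be its average over the sample *before* corruption, and put $\ell=md+x$. By (C1) and a union bound, with probability at least $1-e^{-x}$ every $\sigma\in\Pi^m$ satisfies
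$$D_\sigma\le\bar g_\sigma-1+\sqrt{\frac{2CD_\sigma\ell}{N}}+\frac{C\ell}{3N}\le\bar g_\sigma-1+\frac{D_\sigma}{C}+\frac{C^2\ell}{N}.$$
The second step uses $\sqrt{2ab}\le a+b/2$ with $a=D_\sigma/C$ and $b=C^2\ell/N$.

Corruption changes each average by at most $C\epsilon$. Lemma A.1 with challenger $\pi_E$ therefore gives $\mathbb E_{\widehat q}\,\bar g_\sigma\le1+C\epsilon$. On the same event,
$$\mathbb E_{\widehat q}D_\sigma\le\frac{C^2}{m}\Big(\epsilon+\frac{C(md+x)}{N}\Big).$$
Integrating this tail bound replaces $x$ by $1$, and $md+1\le Cd$. ∎

**Lemma A.3.** Fix $\sigma$. Run the expert for $T$ steps and let $W=\prod_{t\le T}\pi_E(a_t|s_t)/\nu_\sigma(a_t|s_t)\in(0,\infty]$. Then
$$\mathbb P(W>\Lambda)\le\frac{m}{(m-1)^2}\frac{HD_\sigma}{k+1}+\frac{C^2}{m}\frac{HD_\sigma}{u}+\gamma^L+e^{-u}.$$

*Proof.* On the support of $\pi_E$, let $x=\pi_E/\bar\pi_\sigma\in(0,\infty]$ and $y=\min\{x,m^2\}$. The score is $g=Cx/(x+m)$. Call a step *bad* if $x>m^2$, which is equivalent to $g>m$.

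*Bad steps.* The function $(g-1)^2/g$ increases on $[1,\infty)$. By (6), a step from $s$ is bad with probability at most $mD_\sigma(s)/(m-1)^2$. Let $B$ count the bad steps up to time $T$. By (1) and Markov's inequality,
$$\mathbb P(B\ge k+1)\le\frac{m}{(m-1)^2}\frac{HD_\sigma}{k+1}.\tag{7}$$

*Truncated ratios.* For finite $x$, substituting $g-1=m(x-1)/(x+m)$ verifies the identity
$$x-1=\frac Cm(g-1)+\frac{Cx}{m^2}\cdot\frac{(g-1)^2}{g}.$$
It follows that
$$y-1\le\frac Cm(g-1)+C\,\frac{(g-1)^2}{g}.$$
Indeed, this is immediate for $x\le m^2$, and beyond that point the left side is constant while the right side increases. By (6) and $C/m+C=C^2/m$,
$$\mathbb E[y\mid s]\le1+\frac{C^2}{m}D_\sigma(s)\le\exp\Big(\frac{C^2}{m}D_\sigma(s)\Big).$$

Put $S=\frac{C^2}{m}\sum_{t\le T}D_\sigma(s_t)\ge0$ and $Z=e^{-S}\prod_{t\le T}y_t$. Conditioning on $T$ and taking expectations one step at a time gives $\mathbb EZ\le1$. By (1) and Markov's inequality,
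$$\mathbb P\Big(\prod_{t\le T}y_t>e^{2u}\Big)\le\mathbb P(S>u)+\mathbb P(Z>e^u)\le\frac{C^2}{m}\frac{HD_\sigma}{u}+e^{-u}.\tag{8}$$

*The weight.* Suppose $B\le k$, $T\le L$ and $\prod_ty_t\le e^{2u}$. If $k=0$, then $W=\prod_ty_t\le\Lambda$.

If $k\ge1$, a step that is not bad contributes at most $y_t/(1-\alpha)$ to $W$. A bad step contributes at most $A/\alpha\le(A/\alpha)\,y_t/(1-\alpha)$. Since $(1-\alpha)^{-L}=(1+k/L)^L\le e^k$,
$$W\le(A/\alpha)^k\,e^k\,e^{2u}=\Lambda.$$
The lemma follows from (7), (8) and $\mathbb P(T>L)=\gamma^L$. ∎

*Proof of Theorem 4.2.* Condition on $\mathcal D$. Let $P_\pi$ be the law of the trajectory $h$ of $\pi$ stopped at $T$, and let $z(h)$ be its last pair. The mean of $\widehat v(\pi,r')$ is
$$\widetilde v(\pi,r')=\mathbb E_{\sigma\sim\widehat q}\sum_h\min\{P_\pi(h),\Lambda P_{\nu_\sigma}(h)\}\,r'(z(h)).$$
Let $\delta$ be the probability in Lemma A.3, averaged over $\sigma\sim\widehat q$. Then, for all $\pi$ and $r'$,
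$$\widetilde v(\pi,r')\le v(\pi,r'),\qquad\widetilde v(\pi_E,r')\ge v(\pi_E,r')-\delta.$$

Put $e_1=\max_{r'}|v_{\mathcal D}(r')-v(\pi_E,r')|$ and $e_2=\max_{\pi,r'}|\widehat v(\pi,r')-\widetilde v(\pi,r')|$. By the definition of $\widehat\pi$,
$$\begin{aligned}
v(\pi_E)-v(\widehat\pi)&\le v_{\mathcal D}(r)-\widehat v(\widehat\pi,r)+e_1+e_2\\
&\le\max_{r'}\big[v_{\mathcal D}(r')-\widehat v(\pi_E,r')\big]+e_1+e_2\\
&\le\delta+2e_1+2e_2.
\end{aligned}$$

Lemmas A.2 and A.3 bound $\mathbb E\delta$ by the first four terms of (4). Applying (C3) to the clean sample gives $\mathbb Ee_1\le\epsilon+\sqrt{d/(2N)}$.

The summands of $\widehat v$ lie in $[0,\Lambda]$ and have mean at most $1$, so their variance is at most $\Lambda$. If $\Lambda d\le K$, then (C2) gives $2\,\mathbb Ee_2\le4\sqrt{\Lambda d/K}=4e^u\sqrt{Ud/K}$. If $\Lambda d>K$, the bound (4) is trivial. ∎

### A.3 Proof of Corollary 4.1

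(a) In Theorem 4.1 take $L=\lfloor H\rfloor$, $k=\lceil\epsilon H\rceil$, $\beta=1/2$ and $V=4(K+1)$. Then $k\le L$, $k\le2\epsilon H$ and $L/k\ge1/(4\epsilon)$. The inequality $\binom Lk\ge(L/k)^k$ shows that $V$ is admissible. The three factors in (3) are at least $1/4$, $1/4$ and $1/2$.

(b) In Theorem 4.2 take $m=2$, $k=\lceil\epsilon H/\eta\rceil$, $L=\lceil H\log(1/\epsilon)\rceil$ and $u=k\log(A/\epsilon)$. Then $\bar\epsilon\le10\epsilon$ and $L/k=O(\epsilon^{-2})$. Hence $\Lambda/\epsilon^2\le(A/\epsilon)^{c_1\epsilon H/\eta}$ for a suitable $c_1$, and every term of (4) is $O(\eta)$. ∎

### A.4 Proof of Theorem 4.3

Let $\lambda=\log(A/\epsilon)$. Then $\lambda\to\infty$ and $\log K=\kappa\lambda\to\infty$. Fix $\beta\in(0,1/2)$. The implied constants below may depend on $\beta$, on $m$ and on the limits in the statement.

**Lower bound.** We may assume $\eta>0$. Take $k=\lceil\kappa\rceil$ if $\kappa$ has a finite limit, and $k=\lceil(1+\beta)\kappa\rceil$ otherwise. In both cases $\liminf k/\kappa>1$ and $\limsup k/\lceil\kappa\rceil\le1+\beta$.

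Let $L=\lfloor\beta k/\epsilon\rfloor$, which is eventually at least $k$. Then
$$\binom Lk(A-1)^k\ge\Big(\frac{L(A-1)}{k}\Big)^k\ge e^{k(\lambda-O(1))}.$$
Let $V$ be the smaller of the left side and $K^2$. Then $K/V\to0$, and eventually $2V+2\le K^3\le e^d$. Also $\epsilon N\to\infty$ and $\gamma^L\ge1-L/H$. Theorem 4.1 gives
$$\liminf\mathcal G_{\rm ep}\ge\Big(1-\frac{2\beta}{\eta}\Big)\min\Big\{1,\frac{1-\beta}{1+\beta}\,\eta\Big\}.$$
Let $\beta\to0$. These instances satisfy the restrictions in the last sentence of the theorem.

**Upper bound.** We may assume $\eta<\infty$. Fix $m$. Take $k=\lceil\kappa\rceil-1$ if $\kappa$ has a finite limit, and $k=\lfloor(1-\beta)\kappa\rfloor$ otherwise. Then $\limsup k/\kappa<1$ and $\liminf(k+1)/\lceil\kappa\rceil\ge1-\beta$.

Let $L=\lceil H\lambda\rceil$, so that $\gamma^L\le e^{-\lambda}\to0$. If $k\ge1$, then $H=O(k/\epsilon)$, and so
$$\log U\le k(\lambda+\log\lambda+O(1)).$$
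If $k=0$, then $U=1$. In either case there is a constant $c>0$ such that eventually $U\le K^{1-4c}$.

Choose $u=c\log K$. Then $e^{-u}\to0$ and
$$e^u\sqrt{Ud/K}\le K^{-c}\sqrt d\to0,\qquad\bar\epsilon=(1+o(1))\epsilon,\qquad\bar\epsilon H/u=O(1/\lambda)\to0.$$
The last two terms of (4) vanish by (5). Therefore
$$\limsup\mathcal G_{\rm ep}\le\Big(\frac{m+1}{m-1}\Big)^2\frac{\eta}{1-\beta}.$$
Let $m\to\infty$ and $\beta\to0$, and recall that $\mathcal G_{\rm ep}\le1$. ∎

### A.5 Proof of Theorem 4.4

**(a)** Keep $p$, the goal, the sink and the reward from Section A.1. Replace the layers by the tree of words of length less than $k$, and let $\Theta\subseteq\mathcal A^k$ have size $V$.

An episode starts at the empty word with probability $p$, and otherwise at the sink. Each action appends a letter. A completed word of length $k$ leads to the goal if it equals $\theta$, and to the sink otherwise. The policy $\pi_\theta$ plays $\theta_t$ at depth $t-1$ and $0$ at the absorbing states. The class is $\Pi=\{\pi_\theta:\theta\in\Theta\}$.

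A clean pair lies in the tree with probability at most $pk/H$. The adversary replaces all such pairs by $(\text{sink},0)$ if its budget allows, which fails with probability at most $e^{-\beta^2\epsilon N/2}$. When the replacement is always made, the data are independent of $\theta$.

A rollout from any state reveals only whether at most one word equals $\theta$. The guessing argument of Section A.1 now gives (3) with $L=k$.

**(b)** *Block policies.* For $\omega\in\Delta(\Pi)$, the block policy draws a fresh policy from $\omega$ every $w$ steps and follows it. Let $f^j_\omega(s,\pi)\in[0,1]$ be the normalized value of starting at $s$, following $\pi$ for $j$ steps, and then running the block policy. The value of the block policy itself is $\bar f_\omega(s)=\mathbb E_{\pi\sim\omega}f^w_\omega(s,\pi)$.

Let $\psi_\omega$ draw $j$ uniformly from $\{0,\dots,w-1\}$, follow a draw from $\omega$ for $j$ steps, and then run the block policy. Define
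$$F_\omega(\pi)=\frac1w\sum_{j=0}^{w-1}\mathbb E_{s\sim\mu_0}f^j_\omega(s,\pi)+\frac Hw\,\mathbb E_{s\sim\rho_E}f^w_\omega(s,\pi).$$

The numbers $x_t=\mathbb E_{s\sim\mu_0}f^t_\omega(s,\pi_E)$ converge to $v(\pi_E)$, and
$$x_{t+w}-x_t=\gamma^t\,\mathbb E_{\pi_E}\big[f^w_\omega(s_{t+1},\pi_E)-\bar f_\omega(s_{t+1})\big].$$
Summing over $t\ge0$ gives
$$w\,v(\pi_E)-\sum_{j=0}^{w-1}x_j=H\,\mathbb E_{s\sim\rho_E}\big[f^w_\omega(s,\pi_E)-\bar f_\omega(s)\big].$$
Dividing by $w$ and subtracting $v(\psi_\omega)$, we obtain
$$v(\pi_E)-v(\psi_\omega)=F_\omega(\pi_E)-\mathbb E_{\pi\sim\omega}F_\omega(\pi).\tag{9}$$

*Effect of corruption.* Define $\widehat F_\omega$ by replacing $\rho_E$ with the empirical distribution of the states in $\mathcal D$.

Discarding rewards after $n$ blocks lowers $f^w_\omega(\cdot,\pi)$ by an amount between $0$ and $\gamma^{nw}\le\epsilon^2$. The truncated function is a convex combination of $|\Pi|^n\le e^{nd}/2$ fixed functions with values in $[0,1]$, one for each sequence of $n$ policies. Applying (C3) to these functions on the clean sample, and adding $\epsilon$ for the corruption, gives
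$$\mathbb E\sup_{\omega,\pi}\big|\widehat F_\omega(\pi)-F_\omega(\pi)\big|\le\frac Hw\Big(\epsilon+\epsilon^2+\sqrt{\frac{nd}{2N}}\Big).\tag{10}$$

*The learner.* In round $i=1,\dots,K$, let $\omega_i(\pi)\propto\exp\big(-\zeta\sum_{i'<i}\widehat\ell_{i'}(\pi)\big)$, where $\zeta=\sqrt{2d/(KA^w)}$. The loss estimate $\widehat\ell_i$ comes from one rollout.

1. With probability $w/(H+w)$, start from $\mu_0$ and draw $j$ uniformly from $\{0,\dots,w-1\}$. Otherwise start from the state of a uniformly chosen pair in $\mathcal D$ and set $j=w$.
2. Draw an independent time $T$. Play $j$ uniform actions and then the block policy of $\omega_i$, for $\max\{j,T\}$ steps in total.
3. Set $\widehat\ell_i(\pi)=(1-r(s_T,a_T))\prod_{t\le j}A\,\pi(a_t|s_t)$.

Given $\mathcal D$ and the earlier rounds, $\widehat\ell_i(\pi)$ has mean $1-\frac{w}{H+w}\widehat F_{\omega_i}(\pi)$. It lies in $[0,A^w]$, so its second moment is at most $A^w$.

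For nonnegative losses, exponential weights satisfies [24, proof of Theorem 3.1]
$$\sum_i\Big(\mathbb E_{\pi\sim\omega_i}\widehat\ell_i(\pi)-\widehat\ell_i(\pi_E)\Big)\le\frac{\log|\Pi|}{\zeta}+\frac\zeta2\sum_i\mathbb E_{\pi\sim\omega_i}\widehat\ell_i(\pi)^2.$$
Taking expectations gives
$$\mathbb E\,\frac1K\sum_i\Big(\widehat F_{\omega_i}(\pi_E)-\mathbb E_{\pi\sim\omega_i}\widehat F_{\omega_i}(\pi)\Big)\le\Big(1+\frac Hw\Big)\sqrt{\frac{2A^wd}{K}}.$$
The learner outputs $\psi_{\omega_i}$ for a uniform $i$. Combining the last display with (9) and two uses of (10) proves (b).

**(c)** We have $\log_AK\ge\kappa\to\infty$ and $1/\epsilon=K^{o(1)}$. Fix $\beta\in(0,1)$.

For the lower bound, apply (a) with $k=\lceil(1+\beta)\log_AK\rceil$ and $V=\min\{K^2,A^k\}$. Then $K/V\to0$. Also $k/H=O(\epsilon)$, so $\gamma^k\to1$. The lower limit is at least $\min\{1,\frac{1-\beta}{1+\beta}\eta\}$.

For the upper bound, apply (b) with $w=\lfloor(1-\beta)\log_AK\rfloor$. Then $H/w=O(1/\epsilon)$ and $nd/N=O(\epsilon^3\log(1/\epsilon))=o(\epsilon^2)$. The last term in (b) is at most $K^{-\beta/2+o(1)}$. The upper limit is at most $2\eta/(1-\beta)$.

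Letting $\beta\to0$ completes the proof. ∎
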